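# A steady supply of excluders secures cooperation against arbitrary strategies in long repeated group interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary models of social exclusion usually let a few chosen strategies compete, so their conclusions might not survive the arrival of another one. We prove a guarantee that does not depend on this choice. In our repeated public goods game, monitoring and exclusion are costly, actions are subject to error, and groups that are too small to produce merge at random. Suppose that mutation is weak relative to selection but regularly supplies one suitable excluding strategy. If the game is long enough and the community large enough for that supply, long-run cooperation is nearly maximal for every finite set of competitors and every initial state. Competitors may have unlimited memory and may expel cooperators. The result holds for the replicator–mutator equation and for linear pairwise comparison in finite populations. Under the Fermi rule there is an extra loss, quadratic in the selection intensity. The same method gives nearly maximal payoff in every finite two-player game in which partners may separate and rematch. When lone players can produce, we also obtain a guarantee that is uniform over all small mutation rates, for large populations under linear comparison and games much longer than the population size. Without exclusion, no finite list of strategies gives such protection.

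## 1. Introduction

Excluding a free-rider, unlike fining one, increases the share of those who remain. Sasaki and Uchida [1] showed that excluders can therefore invade a population of defectors. Later studies examined exclusion in finite populations and in competition with punishment [2,3]. Liu, Xiao, Chen and Szolnoki [4] brought it into repeated interactions with costly monitoring. They reported oscillations among cooperators, defectors and excluders when exclusion comes early, and they left conditional strategies, errors and the return of excluded players for future work. A subsequent model of indirect exclusion also omits conditional strategies [5].

These restrictions matter, because a mechanism for cooperation can fail when the strategy set grows. Antisocial punishers can remove the benefit of punishment [6], and every equilibrium of the repeated prisoner's dilemma can be undermined by a sequence of invaders [7]. The models in [1,4] also allow an excluder who is left alone to earn the full return on the public good. It is natural to ask whether their conclusions depend on this.

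Unrestricted strategies have been studied for pairs who can separate and rematch. There, immediate cooperation by everyone is not an equilibrium [8], and neutrally stable conventions obey a folk theorem [9]. The option to leave promotes cooperation within a small strategy set [10] and in simulations with a rich one [11]. Mobility and stable matching select efficient outcomes in coordination games [12] and in models of preference evolution [13]. For fixed pairs, recent simulations with memory-one and memory-two strategies reach maximal payoff in large populations with substantial mutation [14]. To our knowledge, none of this work gives a bound on long-run cooperation that holds at positive mutation rates for all competitors and all initial states.

In this work, we prove such a bound. The main step shows that excluders assemble into productive groups whatever the other players do. Once they exceed a small frequency, they earn almost the social optimum, so any lasting inefficiency would make their frequency grow without limit. The argument needs no convergence to equilibrium.

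We build on three earlier ideas. A perfect excluder in the one-shot game earns the optimum less its costs [1]. The logarithm of a strategy's frequency controls its average advantage under replicator dynamics [15]. Periodic reviews can distinguish errors from cheating [16].

## 2. Model and Methods

A community of $M$ individuals is drawn at random from a well-mixed population. It is divided, independently of strategies, into groups of at most $N$ members. Production requires a quorum $q$, where $1\le q\le N$ and $2(q-1)\le N$. A group with fewer than $q$ members is called *small*. Each round has three stages.

1. **Regrouping.** The small groups are paired uniformly at random, with one left over if their number is odd. Each pair merges.
2. **Play.** In every group that has a quorum, each member chooses whether to contribute $c>0$. Each choice is independently reversed with probability $\eta\in[0,1/2)$. The contributions are multiplied by $F>1$ and shared equally in the group. Members of small groups earn nothing.
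3. **Exclusion.** Each individual may submit a list, possibly empty, of its partners. It pays $c_E\ge0$ per name. The group may then split.

Another round follows with probability $w<1$, so the mean number of rounds is $r=1/(1-w)$. Observing individual contributions costs $\sigma\ge0$, paid once. If $F<q$, contributing is individually costly in every group that plays.

We allow any splitting rule with the following property.

**(R1)** Nobody remains with a person whom they have named, and a group in which nobody is named stays intact.

This permits a rule under which anyone can expel anyone. Our strongest estimate also uses a form of free association, as in [17].

**(R2)** Members who submit the same list remain together.

If $\eta=0$, the rule may also suspend a named player who has failed to contribute, either temporarily or permanently. Suspension counts as a split and overrides (R2). Suspended players earn nothing and return, if ever, alone. With $M=N$, $q=1$, $\eta=0$ and permanent suspension we recover the game of [4], whose authors evaluate payoffs at the mean game length.

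A *strategy* is any rule, possibly random, that uses past observations. Let $S$ be a finite set of strategies. The payoff $P_s$ is the expected total payoff of an $s$-player divided by $r$, and $\bar P$ is the population mean. All payoffs lie in $[-c-(N-1)c_E-\sigma,\;Fc]$, an interval of length
$$\Delta=(F+1)c+(N-1)c_E+\sigma .$$

The *cooperation level* $\rho\in[0,1]$ is the expected number of contributions per individual, divided by the upper bound $r(1-\eta)$. We define the social optimum and the *loss* by
$$W=(F-1)c(1-\eta),\qquad \ell=W-\bar P .$$
Each contribution creates a surplus $(F-1)c$, so
$$0\le W(1-\rho)\le \ell\le\Delta. \tag{1}$$

**The excluder.** Fix an integer $L\ge1$ and a tolerance $\tau\in[\eta,1)$. A *review* consists of $L$ consecutive rounds of play, unless a split interrupts it. A new review begins in the first round of play after the start of the game, a split, or a completed review. All members of a group that plays are thus in the same review. A player *fails* a completed review if it withheld its contribution in more than $\tau L$ of its rounds.

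Strategy $E$ monitors and always chooses to contribute. At the end of a completed review it names the partners who failed. At all other times it submits the empty list. The exclusion round of [4] corresponds to $\varsigma=L+1$. We put
$$\alpha=\Pr\{\mathrm{Bin}(L,\eta)>\tau L\},\qquad \delta=\frac1r+\alpha .$$
If $\eta=0$, then $\alpha=0$. In general, Hoeffding's inequality [18] gives $\alpha\le e^{-2L(\tau-\eta)^2}$.

**(a) Infinite well-mixed populations.**
Mutation occurs at rate $\mu\in(0,1]$ and draws a strategy from a distribution $\nu$ on $S$. With selection intensity $\beta\in(0,1/\Delta]$, the frequencies obey
$$\dot x_s=\beta x_s(P_s-\bar P)+\mu(\nu_s-x_s). \tag{2}$$
Here the upper limits on $\beta$ and $\mu$ can always be met by rescaling time. We refer to this case as $Z=\infty$.

**(b) Finite well-mixed populations.**
There are $Z\ge\max(M,2)$ individuals, and communities are sampled without replacement. Each individual mutates at rate $\mu$. At rate one, it also chooses a role model uniformly from the whole population. If the role model's payoff exceeds its own by $y$, it copies with probability $(1+\beta y)/2$. This is the linear comparison rule [19], which we use unless stated otherwise. The Fermi rule instead uses $1/(1+e^{-2\beta y})$.

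In both settings we study the time-averaged loss
$$\lambda(t)=\frac1t\int_0^t\mathbb E\,\ell(u)\,du,\qquad \lambda=\limsup_{t\to\infty}\lambda(t).$$
For finite $Z$, $\lambda$ is the mean loss under the unique stationary distribution. By (1), long-run cooperation is at least $1-\lambda/W$.

## 3. Results

All proofs are given in the Electronic Supplementary Material.

**(a) Cooperation in infinite and finite well-mixed populations.**
Set
$$K=FcL+c_E,\qquad \kappa=q(q-1)K,\qquad \varepsilon=Fc(\tau-\eta)+\frac{\sigma+NK}{r}.$$

**Theorem 1.** *Assume (R1), and also (R2) if $q\ge2$. Let $S$ be any finite strategy set containing $E$, and let $p=\nu_E>0$. If*
$$\mu p\ge\max\left\{\frac4Z,\ \frac{4\beta\kappa}{M}\right\},$$
*then, from every initial state and for every $t>0$,*
$$\lambda(t)\le\frac\mu\beta+\varepsilon+\frac{2\beta\kappa^2\delta}{\mu p}+\frac{1+\log(1+4/(\mu p))}{\beta t}. \tag{3}$$
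*Under the Fermi rule, the same bound holds with $\beta^2\Delta^3/3$ added.*

The first term is a mutation load, as in Haldane's principle for constant fitness [20]. The next two account for enforcement and for finding partners. The last shows that the guarantee takes effect within a time that does not grow with the population size. No term depends on the identity or number of the competitors, except through $p$.

The requirements grow only polynomially with group size. Without errors, and for fixed costs, $F$, $p$, $\mu/\beta$ and target loss above $\mu/\beta$, it suffices that $r$ is of order $q^4+N$ and $M$ of order $q^2$, provided $Z\mu p\ge4$.

As an example, take the game of [4] with its values $N=5$, $F=3$, $c=1$, $c_E=0.4$ and $\sigma=0.1$. For $L=1$, $\tau=0$ and $Z=\infty$, long-run cooperation is at least
$$1-\frac{8.55}{r}-\frac{\mu}{2\beta}.$$
This holds for every $p>0$, whatever other strategies are added.

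Without (R2), an intruder can break up a group of excluders. We then use a variant $E^*$, which monitors and contributes like $E$. It names *all* its partners in two situations: a partner has just failed a review, or its group split in the previous round without leaving it alone. Otherwise it names nobody. Set
$$K^*=Fc(q+L)+Nc_E,\qquad \varepsilon^*=Fc(\tau-\eta)+\frac{\sigma+K^*}{r},\qquad \gamma^*=(N+1)K^*\left(\frac1M+\delta^{1/N}\right).$$

**Theorem 2.** *Assume only (R1), and let $q\ge2$. Let $S$ be any finite strategy set containing $E^*$, and let $p=\nu_{E^*}$. If $\mu p\ge\max\{4/Z,\,2\beta\gamma^*\}$, then from every initial state*
$$\lambda\le\frac\mu\beta+\varepsilon^*.$$
*Under the Fermi rule, add $\beta^2\Delta^3/3$.*

**Corollary.** *Fix $N,q,F,c,c_E,\sigma,\eta$ and $\beta$. Fix also $\theta>0$, $p>0$ and a mutation rate $\mu\le\beta\theta/2$. There are an excluding strategy and a number $R$ with the following property. If $r\ge R$ and $R\le M\le Z\le\infty$, then $\lambda\le\theta$ for every splitting rule satisfying (R1), every finite strategy set, every mutation distribution giving that strategy weight at least $p$, and every initial state.*

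The costs of monitoring and exclusion are arbitrary here, and the error rate can be any number below $1/2$.

**(b) Arbitrary two-player games.**
Let $N=q=2$ and $\sigma=0$. Replace the public goods game by any finite two-player game, with roles assigned by a fair coin in each round. Realized payoffs lie in $[0,1]$. They may be random, drawn afresh from a law determined by the action pair. Let $W$ be the largest mean of the two expected payoffs over all action pairs, and let $\Delta=1+c_E$. An unmatched player receives a fixed amount in $[0,W]$.

Strategy $E^\circ$ plays its part of one fixed maximizing action pair. At the end of a completed review it names its partner if its own average payoff in that review was below $W-\xi$, where $\xi>0$. It never needs to observe its partner's actions.

**Theorem 3.** *In every such game, under (R1), Theorem 1 holds with $E^\circ$ in place of $E$ and with*
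$$K=L+c_E,\qquad \kappa=2K,\qquad \varepsilon=\xi+\frac{2K}{r},\qquad \delta=\frac1r+e^{-2L\xi^2}.$$

This covers the prisoner's dilemma, the stag hunt and the snowdrift game, including cases in which the two players must act differently to reach the optimum.

**(c) Arbitrarily small mutation rates.**
We return to the public goods game. Theorem 1 requires at least four new excluders per unit time. If lone players can produce, as in [1,4], sufficiently long games need no such condition.

**Theorem 4.** *Let $q=1$, assume (R1), and consider a finite population with linear comparison. For every finite $S$ containing $E$, with $p=\nu_E>0$, and for every $\mu\in(0,1]$,*
$$\lambda\le\frac\mu\beta+(M+5)\left[80Z\varepsilon+\frac{4\,(1+\log(1/p))}{\beta\log Z}\right]. \tag{4}$$

Take $\tau=\eta$, and let $Z\to\infty$, $r/Z\to\infty$ and $\mu\to0$ with the other parameters fixed. The loss then tends to zero, uniformly in $S$, however quickly or slowly $\mu$ decreases. We do not assume that the population is homogeneous between mutations. The constants in (4) are large, so its content is asymptotic.

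**(d) Limits of the guarantee.**
In the error-free case, both the mutation load and the required supply of excluders in Theorem 1 have the right order. Exclusion itself is also essential.

**Proposition 5.** *Consider the public goods game with $\eta=0$ and $Z=\infty$.*

*(i) If a strategy $D\in S$ never contributes, then $\lambda\ge W\mu\nu_D/(\mu+\beta\Delta)$.*

*(ii) Let $N=q=2$, $F<2$, $L=1$ and $\tau=0$, and let an even number $M$ of players start alone. Let $S=\{E,D\}$, where $D$ never monitors or contributes and always names its partner. Put $c_0=c(1-F/2)$. If*
$$\frac{\mu p}{\beta}<\frac{c_0^2}{8\Delta\min(r,M)},$$
*then a population starting from all $D$ has $\rho\le c_0/(2\Delta\min(r,M))$ forever.*

*(iii) Let the community be one group of size $N>F$ that cannot split. For every finite strategy set $S_0$ and every $\theta\in(0,1)$, there are a strategy $X$ and numbers $r_0,u_0>0$ with the following property. If $r\ge r_0$ and $\mu/\beta\le u_0$, then for every $\nu$ on $S_0\cup\{X\}$, a population starting from all $X$ has $\rho\le\theta$ forever.*

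## 4. Discussion

We have shown that the success of exclusion in long games does not depend on a short list of competitors. Given a sufficient supply of excluders, it survives conditional strategies, errors and the return of excluded players, which are the three extensions proposed in [4]. It also survives the expulsion of cooperators and the loss of solitary production.

The results do not say that cooperation is stable. Cooperators who save the monitoring cost can still spread, and defectors can follow them. However, by (1) and Markov's inequality, the long-run fraction of time with $\rho<1-\theta$ is at most $\lambda/(W\theta)$. This bound applies to equilibria, cycles and irregular dynamics alike.

Proposition 5(iii) identifies what exclusion adds to reciprocity. In fixed groups, an inefficient majority can hold every rare newcomer to a low payoff. With exclusion and regrouping, the newcomers can leave the majority and find one another. This is compatible with the stable inefficient conventions of [9], since stability concerns sufficiently small invasions, while our mutation supply is large compared with $1/r$.

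Several questions remain open. We have not treated strong selection under the Fermi rule, or groups whose members disagree about what they observed. Mutation must produce the excluder directly, and when $q\ge2$ a small $p$ must be offset by longer games and larger communities. For $q=1$, our bounds do not settle the regime in which $Z\mu p<4$ and $r$ is not large compared with $Z$.

## References

1. T. Sasaki and S. Uchida, The evolution of cooperation by social exclusion. *Proc. R. Soc. B* 280, 20122498 (2013).
2. K. Li, R. Cong, T. Wu and L. Wang, Social exclusion in finite populations. *Phys. Rev. E* 91, 042810 (2015).
3. L. Liu, X. Chen and A. Szolnoki, Competitions between prosocial exclusions and punishments in finite populations. arXiv:1705.02580 (2017).
4. L. Liu, Z. Xiao, X. Chen and A. Szolnoki, Early exclusion leads to cyclical cooperation in repeated group interactions. arXiv:2202.08503 (2022).
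5. L. Liu and X. Chen, Indirect exclusion can promote cooperation in repeated group interactions. arXiv:2208.12977 (2022).
6. D. G. Rand and M. A. Nowak, The evolution of antisocial punishment in optional public goods games. *Nat. Commun.* 2, 434 (2011).
7. J. García and M. van Veelen, No strategy can win in the repeated prisoner's dilemma. *Front. Robot. AI* 5, 102 (2018).
8. T. Fujiwara-Greve and M. Okuno-Fujiwara, Voluntarily separable repeated prisoner's dilemma. *Rev. Econ. Stud.* 76, 993–1021 (2009).
9. S. S. Izquierdo and L. R. Izquierdo, Conventions in repeated games with endogenous separation. Working paper (2025).
10. L. R. Izquierdo, S. S. Izquierdo and F. Vega-Redondo, Leave and let leave. *J. Econ. Dyn. Control* 46, 91–113 (2014).
11. C. Graser, T. Fujiwara-Greve, J. García and M. van Veelen, Repeated games with partner choice. *PLoS Comput. Biol.* 21, e1012810 (2025).
12. J. C. Ely, Local conventions. *Adv. Theor. Econ.* 2 (2002).
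13. Z. Wang and J. Wu, Preference evolution under partner choice. Working paper (2025).
14. M. A. Nowak, Simple evolution drives direct reciprocity to maximum payoff in social dilemmas. arXiv:2608.06147 (2026).
15. J. Hofbauer, S. Sorin and Y. Viossat, Time average replicator and best-reply dynamics. *Math. Oper. Res.* 34, 263–269 (2009).
16. R. Radner, Repeated principal-agent games with discounting. *Econometrica* 53, 1173–1198 (1985).
17. S. Hart and M. Kurz, Endogenous formation of coalitions. *Econometrica* 51, 1047–1064 (1983).
18. W. Hoeffding, Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* 58, 13–30 (1963).
19. A. Traulsen, J. C. Claussen and C. Hauert, Coevolutionary dynamics: from finite to infinite populations. *Phys. Rev. Lett.* 95, 238701 (2005).
20. J. B. S. Haldane, The effect of variation on fitness. *Am. Nat.* 71, 337–349 (1937).
21. R. Lyons, R. Pemantle and Y. Peres, Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* 23, 1125–1138 (1995).
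22. A. J. Robson, Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *J. Theor. Biol.* 144, 379–396 (1990).

---

# Electronic Supplementary Material

Section 1 bounds the payoff of excluders within one game. Section 2 derives Theorems 1–3 and the Corollary. Sections 3 and 4 prove Theorem 4 and Proposition 5.

We use Hoeffding's inequality in the following form. The mean of $L$ independent variables in $[0,1]$ exceeds its expectation by at least $\xi$ with probability at most $e^{-2L\xi^2}$. The same holds for deviations below the expectation.

## 1. Payoffs of excluders

Fix the strategies in a community. Suppose that it contains $j$ excluders of the kind under consideration, and let $\pi_e$ be the normalized payoff of excluder $e$. We let play continue forever and count payoffs only up to an independent geometric time $T$ with mean $r$. Error indicators are drawn for every individual and round, whether or not they are used.

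For a quantity $y_t$ defined in round $t$, write
$$\langle y\rangle=\frac1r\,\mathbb E\sum_{t\le T}y_t .$$
This is an average with respect to a probability measure, so Jensen's inequality applies to it.

We call a review *good for $e$* if it is completed by round $T$ and no partner of $e$ fails it. Two facts hold for both $E$ and $E^*$.

First, suppose that $e$ plays in a group of size $n$, makes $a\in\{0,1\}$ contributions, and has partners who make $b$ contributions in total. Its shortfall from $W$ in that round, before exclusion costs, is
$$c\left(1-\frac Fn\right)\bigl(a-(1-\eta)\bigr)+\frac{Fc}{n}\bigl((n-1)(1-\eta)-b\bigr).$$
The first term has conditional mean zero. The second is at most $Fc$, and its average over a good review is at most $Fc(\tau-\eta)$. In a round without play the shortfall is $W\le Fc$. Let $B_e$ count the rounds up to $T$ that lie outside good reviews, and let $J_e$ count the names that $e$ submits up to $T$. Then
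$$r(W-\pi_e)\le rFc(\tau-\eta)+\sigma+Fc\,\mathbb EB_e+c_E\,\mathbb EJ_e. \tag{S1}$$

Second, let $A$ count the failures of excluders up to round $T$. Failing a review that starts in round $t$ requires more than $\tau L$ errors in rounds $t,\dots,t+L-1$. This event has probability $\alpha$ and is independent of $T$. Summing over excluders and starting rounds gives $\mathbb EA\le\alpha jr$, so
$$j+\mathbb EA\le jr\delta. \tag{S2}$$

### 1.1 Exclusion with free association

**Lemma 1.** *Assume (R1), and also (R2) if $q\ge2$. Whatever the other strategies are, the $E$-players satisfy*
$$\sum_e(W-\pi_e)\le\varepsilon j+\kappa\bigl(1+\sqrt{2Mj\delta}\bigr).$$

*Proof.* Let $v_e$ count the rounds up to $T$ at whose start $e$ belongs to a small group. Player $e$ begins with at most $N-1$ partners. It gains partners only in those $v_e$ rounds, and at most $q-1$ in each. Every split of its group removes at least one partner, and every name that it submits removes the partner named. Hence both the number of splits and $J_e$ are at most $N-1+(q-1)v_e$.

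A review that is not good ends in a split or is cut off at $T$. There are also at most $v_e$ rounds without play. Therefore
$$B_e\le v_e+L\bigl(N+(q-1)v_e\bigr).$$
Since $Fc\le K$, (S1) gives $W-\pi_e\le\varepsilon+qK\,\mathbb Ev_e/r$.

Let $m_t$ be the number of small groups that contain an excluder at the start of round $t$. Each has at most $q-1$ members, so
$$\sum_e(W-\pi_e)\le\varepsilon j+\kappa\langle m\rangle. \tag{S3}$$
If $q=1$, then $\kappa=0$ and the proof is complete.

For $q\ge2$, consider the number of groups, of any size, that contain an excluder. Initially it is at most $j$. Within a group, all excluders who have not just failed a review submit the same list, so they remain together by (R2). Splits therefore increase this number by at most $A$ in total. Each merger between two such groups reduces it by one. Hence there are at most $j+A$ of these mergers up to round $T$.

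Given the past, any two small groups merge with probability at least $1/M$. By (S2),
$$\frac{\langle m(m-1)\rangle}{2M}\le j\delta.$$
Jensen's inequality gives $\langle m\rangle(\langle m\rangle-1)\le2Mj\delta$, and so $\langle m\rangle\le1+\sqrt{2Mj\delta}$. Substituting into (S3) proves the lemma. ∎

### 1.2 Unrestricted expulsion

**Lemma 2.** *Assume (R1) and $q\ge2$. Whatever the other strategies are, the $E^*$-players satisfy*
$$\sum_e(W-\pi_e)\le\varepsilon^*j+\gamma^*M.$$

*Proof.* Divide the rounds of each excluder into episodes. An episode begins in round one and in every round at whose start the excluder is alone. By (R1) and the definition of $E^*$, an episode ends no later than one round after its first split.

Until that split, the excluder's group can only grow. Apart from rounds in which the group is left over in the pairing, it therefore has at most $q-1$ rounds without play. All its reviews until then are good, except possibly the last. Thus each episode has at most $q+L$ rounds that are neither left-over rounds nor part of a good review. The excluder submits a nonempty list at most once per episode, with fewer than $N$ names.

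In each round, at most $q-1$ individuals belong to the left-over group. Let $n_t$ be the number of excluders who are alone at the start of round $t$. There are at most $j+\sum_{t\le T}n_t$ episodes in total, so (S1) gives
$$\sum_e(W-\pi_e)\le\varepsilon^*j+K^*\langle n\rangle+Fc(q-1). \tag{S4}$$

Let $Q=2^h$ be the least power of two with $Q\ge q$. Then $Q\le2(q-1)\le N$. We say that a *clean group is initiated in round $t$* if $Q$ excluders are alone at its start and then merge into pairs, quadruples and so on, forming one group in round $t+h-1$. The intermediate groups are small, and their members name nobody, so they stay intact. The final group stays intact until one of its members fails a review.

Of the clean groups initiated by round $T$, at most $A$ have ended by round $T$. The others have disjoint memberships, because an excluder must be alone to initiate a new one. Their total number is thus at most $j+A$.

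In a uniform pairing of at most $M$ groups, any $d$ prescribed disjoint pairs all occur with probability at least $M^{-d}$. A prescribed binary merger tree on $Q$ lone excluders involves $Q-1$ pairs. Given the past, it therefore occurs with probability at least $M^{-(Q-1)}$. By (S2),
$$\left\langle\binom nQ\right\rangle\le M^{Q-1}j\delta\le M^Q\delta.$$
Now $\binom nQ\ge\bigl((n-Q)_+/Q\bigr)^Q$, and the right side is convex in $n$. Hence $\langle n\rangle\le Q+QM\delta^{1/Q}$. It follows that
$$\langle n\rangle\le N+NM\delta^{1/N};$$
for $\delta>1$ this holds because $n_t\le M$. Inserting this into (S4) and using $Fc(q-1)\le K^*$ proves the lemma. ∎

### 1.3 Two-player games

**Lemma 3.** *The bound of Lemma 1 holds for $E^\circ$, with the constants of Theorem 3.*

*Proof.* Now call a review good for $e$ if it is completed by round $T$ and $e$'s average payoff in it is at least $W-\xi$. The shortfall in any other round is at most one, so
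$$r(W-\pi_e)\le r\xi+\mathbb EB_e+c_E\,\mathbb EJ_e.$$
The bounds on $B_e$ and $J_e$ from Lemma 1 are unchanged, and they give (S3).

The number of groups containing an excluder increases only when two excluders separate. During a review between two excluders, each receives independent payoffs with mean $W$. Each therefore names the other with conditional probability at most $e^{-2L\xi^2}$. An excluder starts at most one review per round. Thus (S2) holds with $A$ equal to the number of such separations, and the merger argument of Lemma 1 applies unchanged. ∎

## 2. Evolutionary dynamics in infinite and finite populations

In this section, $x$ is the frequency of the relevant excluding strategy, $P_E$ is its payoff, and $p>0$ is its mutation weight.

**Lemma 4.** *Let $\varepsilon',\gamma\ge0$. Suppose that every population state satisfies $\ell\le\Delta$ and*
$$x(W-P_E)\le\varepsilon'x+\gamma. \tag{S5}$$
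*If $\mu p\ge\max\{4/Z,\,2\beta\gamma\}$, then*
$$\lambda(t)\le\frac\mu\beta+\varepsilon'+\frac{1+\log(1+4/(\mu p))}{\beta t}.$$
*Under the Fermi rule, add $\beta^2\Delta^3/3$.*

*Proof.* Put $g=\beta(\ell-\varepsilon')-\mu$, so that $g\le1-\mu$.

For $Z=\infty$, equations (2) and (S5) give $\dot x\ge xg+\mu p/2$. Consequently
$$\frac{d}{dt}\log\left(x+\frac{\mu p}{4}\right)\ge g.$$
The logarithm varies by at most $\log(1+4/(\mu p))$, so integration proves the claim.

For finite $Z$, let $i=Zx$ and $G=\beta(P_E-\bar P)$, with $G=0$ when $i=0$. The number $i$ increases and decreases by one at the rates
$$T^+=\frac i2(1-x+G)+\mu p(Z-i),\qquad T^-=\frac i2(1-x-G)+\mu(1-p)i.$$
Put $n=\mu pZ/4\ge1$. Then $T^-\le(1+\mu)i$, and (S5) gives $T^+-T^-\ge ig+2n$.

Apply the generator $\mathcal A$ of the process to $\phi(i)=\sum_{k=0}^{i-1}1/(k+n)$. Reading $T^-/(i-1+n)$ as zero when $i=0$, we obtain
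$$\mathcal A\phi=\frac{T^+-T^--T^-/(i-1+n)}{i+n}\ge\frac{ig+2n-1-\mu}{i+n}\ge g.$$
The last step uses $2n-ng\ge n(1+\mu)\ge1+\mu$. Since $0\le\phi\le1+\log(1+Z/n)$, Dynkin's formula proves the claim.

Under the Fermi rule the rates have the same form, with $G=\sum_sx_s\tanh\bigl(\beta(P_E-P_s)\bigr)$. Because $|\tanh y-y|\le|y|^3/3$, the argument applies with $\varepsilon'$ increased by $\beta^2\Delta^3/3$. ∎

**Proof of Theorems 1 and 3.** In a random community, sampled with or without replacement,
$$\mathbb Ej=Mx,\qquad \mathbb E\sum_e(W-\pi_e)=Mx(W-P_E).$$
Lemma 1 or Lemma 3, together with concavity of the square root, gives
$$x(W-P_E)\le\varepsilon x+\frac\kappa M+\kappa\sqrt{2\delta x}.$$
By the inequality of arithmetic and geometric means,
$$\kappa\sqrt{2\delta x}\le\frac{\mu p}{4\beta}+\frac{2\beta\kappa^2\delta}{\mu p}\,x.$$
Since $\kappa/M\le\mu p/(4\beta)$, (S5) holds with $\varepsilon'=\varepsilon+2\beta\kappa^2\delta/(\mu p)$ and $\gamma=\mu p/(2\beta)$. Lemma 4 now gives (3). ∎

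**Proof of Theorem 2.** Averaging Lemma 2 over communities gives (S5) with $\varepsilon'=\varepsilon^*$ and $\gamma=\gamma^*$. Apply Lemma 4. ∎

**Proof of the Corollary.** Choose $\tau\in(\eta,1)$ with $Fc(\tau-\eta)\le\theta/4$. If $q\ge2$, use $E^*$. As $L$ grows, $K^*$ grows linearly and $\alpha$ decays exponentially. We may therefore fix $L$ so that $(N+1)K^*\alpha^{1/N}\le\mu p/(4\beta)$. Since $\delta^{1/N}\le r^{-1/N}+\alpha^{1/N}$, a sufficiently large $R$ ensures both the hypothesis of Theorem 2 and $\varepsilon^*\le\theta/2$. If $q=1$, use $E$ with $L=1$ and apply Theorem 1, in which $\kappa=0$. ∎

## 3. Finite populations with arbitrary mutation rates

We prove Theorem 4 by following the descendants of one new excluder. A large stationary loss would make their expected number grow quickly, while stationarity limits that number.

Since $q=1$, Lemma 1 gives $P_E\ge W-\varepsilon$. Whenever excluders are present, therefore,
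$$G=\beta(P_E-\bar P)\ge\beta(\ell-\varepsilon)\ge-\beta\varepsilon. \tag{S6}$$
Put $a=\beta\varepsilon Z$. If $a>1/2$, then $\lambda\le\Delta\le1/\beta<2Z\varepsilon$, and (4) holds. We assume from now on that $a\le1/2$.

Each mutation with outcome $E$ founds a *clan*, even if the individual already used $E$. An individual joins the clan by copying a member. It leaves by mutating or by copying a non-member. The clan size $k$ increases and decreases by one at the respective rates
$$\frac k2\left(1-\frac kZ+G\right),\qquad \frac k2\left(1-\frac kZ-G\right)+\mu k. \tag{S7}$$

Clans are founded at the constant rate $Z\mu p$, so in a stationary population the state just before a founding has the stationary law. Let $X_t\in S^Z$ and $k_t$ be the population state and the clan size at time $t$ after such a founding. Thus $k_0=1$, and $X_0$ differs from a stationary state in at most one coordinate.

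### 3.1 An upper bound on clan size

Define
$$\omega_0=1,\qquad \omega_k=\omega_{k-1}\frac{Z-k+a}{Z-k-a}\quad(1\le k<Z),\qquad \psi(k)=\sum_{l=0}^{k-1}\omega_l,$$
and put $\Omega=\omega_{Z-1}$. Then $k\le\psi(k)\le\Omega k$, and
$$\log\Omega\le\sum_{n=1}^{Z-1}\frac{2a}{n-a}\le4a(1+\log Z).$$

For $0<k<Z$, (S6) and (S7) show that imitation contributes at least
$$\frac{k}{2Z}\bigl[(Z-k-a)\omega_k-(Z-k+a)\omega_{k-1}\bigr]=0$$
to the drift of $\psi(k)$. It contributes zero at $k=0$ and $k=Z$. Mutation contributes at least $-\mu\Omega\psi(k)$. For $u\ge t$, it follows that
$$\mathbb E\psi(k_u)\ge e^{-\mu\Omega(u-t)}\,\mathbb Ek_t.$$

Now run a stationary population for a time $U$. The clans founded in that period are disjoint, so at time $U$ their values of $\psi$ sum to at most $\Omega Z$. The expectation of that sum is $Z\mu p\int_0^U\mathbb E\psi(k_u)\,du$. Letting $U\to\infty$ gives
$$\Omega Z\ge Z\mu p\,\frac{\mathbb Ek_t}{\mu\Omega}.$$
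The mutation rate cancels. Hence, for every $t$,
$$\log\mathbb Ek_t\le\log(1/p)+8a(1+\log Z). \tag{S8}$$

### 3.2 Concentration over short times

Changing one individual's strategy changes $\ell$ by at most $\Delta M/Z$. The same bound holds for the payoff of any other individual.

Couple two copies of the process by using the same clocks, role models, mutations and uniform variables for acceptance. Suppose that they differ in $H$ coordinates. Role models on which they disagree are chosen at total rate $H$. If the copies agree on both the learner and the role model, the two acceptance probabilities differ by at most $\beta\Delta MH/Z\le MH/Z$. New disagreements therefore arise at rate at most $(M+1)H$, and $\mathbb EH_t\le H_0e^{(M+1)t}$.

Consequently the function $h_t(\mathbf s)=\mathbb E[\ell(X_t)\mid X_0=\mathbf s]$ changes by at most $(\Delta M/Z)e^{(M+1)t}$ when one coordinate of $\mathbf s$ changes. Its stationary mean is $\lambda$, so
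$$\mathbb Eh_t(X_0)\ge\lambda-\frac{\Delta M}{Z}e^{(M+1)t}. \tag{S9}$$

The martingale $h_{t-u}(X_u)$, $0\le u\le t$, jumps at rate at most $2Z$. Its jumps have size at most $(\Delta M/Z)e^{(M+1)(t-u)}$. Integrating their squares gives
$$\operatorname{Var}\bigl(\ell(X_t)\mid X_0\bigr)\le\frac{\Delta^2M^2}{Z}e^{2(M+1)t}. \tag{S10}$$

### 3.3 A lower bound on clan size

We use a size-biasing change of measure, a standard device for branching processes [21]. By (S7),
$$Y_t=k_t\exp\left(-\int_0^t(G_u-\mu)\,du\right)$$
is a nonnegative martingale with $\mathbb E[Y_t\mid X_0]=1$. The drift of $k^2$ is at most $3k^2$, and $|G-\mu|\le2$. Thus $\mathbb E[Y_t^2\mid X_0]\le e^{8t}$.

Apply the Cauchy–Schwarz inequality to the covariance of $Y_t$ and $\ell(X_t)$ given $X_0$. With (S9) and (S10), this gives
$$\mathbb E[Y_t\,\ell(X_t)]\ge\lambda-\frac{2\Delta M}{\sqrt Z}e^{(M+5)t}.$$
Set $t_0=\log Z/(4(M+5))$. For $t\le t_0$, the right side is at least $\lambda-2\Delta MZ^{-1/4}$.

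Under the probability measure with density $Y_{t_0}$, the clan survives until $t_0$, so (S6) applies throughout. Jensen's inequality under this measure and the martingale property give
$$\begin{aligned}
\log\mathbb Ek_{t_0}&=\log\mathbb E\left[Y_{t_0}\exp\int_0^{t_0}(G_t-\mu)\,dt\right]\\
&\ge\int_0^{t_0}\bigl(\beta\,\mathbb E[Y_t\,\ell(X_t)]-\beta\varepsilon-\mu\bigr)\,dt\\
&\ge t_0\bigl(\beta\lambda-2MZ^{-1/4}-\beta\varepsilon-\mu\bigr).
\end{aligned}$$

Comparison with (S8) yields
$$\lambda\le\frac\mu\beta+\varepsilon+\frac{2M}{\beta Z^{1/4}}+\frac{4(M+5)\log(1/p)}{\beta\log Z}+32(M+5)Z\varepsilon\,\frac{1+\log Z}{\log Z}.$$
For $Z\ge2$ we have $Z^{-1/4}\le2/\log Z$ and $32(1+\log Z)/\log Z<79$. This proves (4). ∎

## 4. Proof of Proposition 5

**(i)** By (1), $\ell\ge Wx_D$. Equation (2) gives $\dot x_D\ge\mu\nu_D-(\mu+\beta\Delta)x_D$. Hence $\liminf x_D\ge\mu\nu_D/(\mu+\beta\Delta)$, which proves the claim.

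**(ii)** Only pairs of excluders stay together. Suppose that the community of a focal excluder contains $j-1$ others. Until it meets one, its chance of doing so in a given round is at most $(j-1)/(M-1)$. Moreover $\mathbb E(j-1)=(M-1)x$, and no meeting is possible when $j=1$. The probability that it has met one by round $t$ is therefore at most $x\min(t,M)$. The average of this bound over the game is at most $x\min(r,M)$.

The excluder earns $-c_0-c_E$ per round before that meeting and $W$ per round from then on. A defector earns at least $-c_E$ per round. Thus
$$P_E-P_D\le-c_0+\Delta x\min(r,M).$$
At $x_0=c_0/(2\Delta\min(r,M))\le1/2$, equation (2) gives
$$\dot x\le-\frac{\beta c_0x_0}{4}+\mu p<0.$$
A solution starting at $x=0$ never exceeds $x_0$, and here $\rho=x$.

**(iii)** We combine a trigger strategy with a secret handshake [22]. Choose an integer $k\ge4/\theta$, and then $n$ such that $Fc|S_0|2^{-n}\le W/(4k)$. For a binary word $z$ of length $n$, consider the schedule that follows $z$ in the first $n$ rounds and then contributes in every $k$th round. Strategy $X_z$ monitors and follows this schedule until someone deviates. After that it never contributes.

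Place a strategy $s\in S_0$ among $N-1$ copies of $X_z$. Moves are simultaneous, so for uniformly random $z$ it follows the first $n$ rounds of the schedule with probability $2^{-n}$. Summing over $S_0$ shows that for some $z$ this probability is at most $|S_0|2^{-n}$ for every $s\in S_0$. Let $X$ be the corresponding strategy.

After a deviation, $s$ earns at most zero per round, because $F<N$. Its payoff among $X$-players is therefore at most $W/(4k)+Fcn/r$. As $r\to\infty$, the payoff in an all-$X$ group tends to $W/k$ and its cooperation level tends to $1/k$. For all $r$ above some $r_0$, the payoff gap is thus at least $W/(2k)$, and that cooperation level is at most $\theta/2$.

Put $y=1-x_X$ and
$$y_0=\min\left\{\frac{\theta}{2N},\ \frac{W}{8kN\Delta}\right\}.$$
For $y\le y_0$, each payoff differs from its value at $y=0$ by at most $N\Delta y$. The gap therefore remains at least $W/(4k)$, and
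$$\dot y\le-\beta y(1-y)\frac{W}{4k}+\mu.$$
This is negative at $y=y_0$ whenever $\mu/\beta\le u_0:=y_0W/(16k)$. A solution starting at $y=0$ stays below $y_0$, so $\rho\le\theta/2+Ny_0\le\theta$ at all times. ∎
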